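\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Two-Thirds Law for the Local Number of Linear Regions of ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If $C$ neurons of a ReLU network can change state in a ball around a data point, then the ball meets at most $2^C$ linear regions. Zhu, Lin and Tang used this bound to study local expressivity. We ask how many of the $2^C$ patterns actually occur. For Gaussian networks of large width and input dimension, the answer is $\exp((\kappa+o(1))C^{2/3})$, where $\kappa=1.458\ldots$ is an explicit constant involving $\zeta(3/2)$. The constant is the same for growing depth, unequal widths and arbitrary bias variances. It is also the same for balls, cubes and all symmetric convex neighborhoods of large Dvoretzky dimension. We prove that the count has log-normal fluctuations in a smaller range of radii, and that it is typically less than the $0.837$th power of its expectation. Finally, we give a polynomial-time upper bound for balls that is valid for arbitrary weights, and that attains the true exponent on Gaussian networks when few neurons are unstable.
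\end{abstract}

\maketitle

\section{Introduction}

A ReLU network divides its input space into linear regions, and their number is a standard measure of expressivity (\cite{MPCB}). Adversarial examples and backdoor triggers concern only a small part of that space. For this reason Zhu, Lin and Tang \cite{ZLT} introduced the \emph{local} number of linear regions, the number $N$ of regions that meet a ball around a given point. Their algorithm marks every neuron that might change state in the ball, and returns $2$ raised to the number of marked neurons. They argue informally that this is tight for small radii.

Suppose the marking is perfect, so that exactly the $C$ \emph{unstable} neurons are marked. In this paper we ask what $C$ then says about $N$.

{\bf Unstable neurons.} In general it says little. A ball cut by $C$ parallel hyperplanes has $C+1$ cells, and a ball cut by $C$ coordinate hyperplanes through its center has $2^C$. Nevertheless, the number of neuron boundaries crossing a neighborhood is used as a proxy for the number of regions in it (\cite{HBB}).

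{\bf A shared budget.} In high dimension the boundaries near a point are almost orthogonal. If their distances from the center are $t_1,t_2,\dots$, then crossing all boundaries in a set $S$ takes a step of squared length about $\sum_{i\in S}t_i^2$. When the $C$ distances are evenly spread up to the radius, the affordable sets correspond to sets of distinct squares with sum at most $C^2$. There are $\exp((\kappa+o(1))C^{2/3})$ such sets (\cite{RS}), where
\[
\kappa=3\Big(\frac{\sqrt\pi\,\eta}{4}\Big)^{2/3}=1.458\ldots,\qquad
\eta=\sum_{j\ge1}\frac{(-1)^{j-1}}{j^{3/2}}=(1-2^{-1/2})\,\zeta(3/2).
\]
We prove that this picture is correct for deep networks, whose boundaries bend, and for neighborhoods that are not round.

{\bf Contributions.}
\begin{itemize}
\item We determine the first-order asymptotics of $\log N$ for Gaussian networks, and its fluctuations (Theorem \ref{thm:main}). For fixed depth and width equal to the input dimension, the first-order result covers all radii strictly between the scale of the nearest boundary and the norm of the data point.
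\item We show that the expected number of regions, the usual object of average-case analysis, overestimates the typical number by a power (Theorem \ref{thm:mean}).
\item We give an algorithm whose bound holds for arbitrary weights and has the correct exponent on Gaussian networks (Theorem \ref{thm:alg}).
\end{itemize}

\section{Related work}

Serra and Ramalingam \cite{SR} refined layerwise binomial bounds by discarding stable neurons. Their bound improves on $2^C$ when the dimension is a bottleneck, which is not the case in our regime. Qi et al.\ \cite{Qi} give an exact formula for the regions that one layer creates in a window, in terms of the intersections that meet the window. Exact counting is computationally hard in general (\cite{SHR}).

Hanin and Rolnick \cite{HR} bounded the expected number of regions of a random network with $n$ neurons and $n_0$ inputs. Their bound is $O(n)^{n_0}/n_0!$ per unit volume, for cubes whose side exceeds a constant. \"Ozkan and Hirsch \cite{OH} found the asymptotic expected number of regions on an interval, and the expected boundary area in fixed input dimension. Patel and Mont\'ufar \cite{PM} study the density of boundaries near a data distribution. We know of no earlier determination of the typical local count of a deep network in growing dimension.

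The exponent $2/3$ itself has precedents. The closest is the forward perturbation lemma of Allen-Zhu, Li and Song \cite{ALS}. It shows that a weight perturbation of size $\omega$ flips at most a fraction of order $\omega^{2/3}$ of the neurons, at fixed depth. This bounds the size of one set of flipped neurons and does not say which sets occur. For a single random layer, expected cell counts are governed by intrinsic volumes. Mourtada \cite{Mo} determines the order of the logarithm of a closely related sum, the Wills functional.

We borrow several tools. Gaussian conditioning was used for random networks by Montanari and Wu \cite{MW}, and gradient norms were analyzed as random products by Hanin and Nica \cite{HN}. Our net argument is Milman's proof of Dvoretzky's theorem, and Lemma \ref{lem:sauer} is the reverse Sauer inequality (\cite{BR}). The concentration inequalities we use are in \cite{V}.

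\section{An Overview of Our Approach}

Consider a network with $n_0$ inputs and hidden widths $n_1,\dots,n_L$, and put $n=n_1+\dots+n_L$. With $\phi(s)=\max(s,0)$, its pre-activations are
\[
z^1(x)=W^1x+b^1,\qquad z^{l+1}(x)=W^{l+1}\phi(z^l(x))+b^{l+1}.
\]
We stack them into $z(x)\in\R^n$. The \emph{pattern} of an input is the set of neurons with positive pre-activation. Fix a center $x$ and a symmetric convex body $K\subset\R^{n_0}$. Let $N$ be the number of patterns that occur on a nonempty open subset of $x+K$. Let $C$ be the number of neurons that belong to some but not all of these patterns. As in \cite{ZLT}, regions are thus identified with patterns; Remark \ref{rem:linear} shows that counting affine pieces gives the same results in probability. Norms are Euclidean or spectral, and a subscript $S$ selects coordinates or rows.

In a \emph{Gaussian network} all parameters are independent, with $W^l_{ij}\sim\mathcal N(0,2/n_{l-1})$ and $b^l_i\sim\mathcal N(0,\sigma_l^2)$. Any $\sigma_l\ge0$ is allowed, so He's initialization is included. Let $H(v)=\max_{h\in K}\ip vh$, let $g$ be a standard Gaussian vector in $\R^{n_0}$, and define
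\[
q_l^2=\frac{2\|x\|^2}{n_0}+\sigma_1^2+\dots+\sigma_l^2,\qquad
w=\sqrt{\frac2{n_0}}\;\E H(g),\qquad
d_K=\frac{(\E H(g))^2}{\max_{h\in K}\|h\|^2}.
\]
We assume $q_1>0$. Here $q_l$ is the size of a pre-activation in layer $l$, and $w$ is the amount by which $K$ can move it. The number $d_K$ is the Dvoretzky dimension. It lies in $[n_0-1,n_0]$ for a ball and equals $2n_0/\pi$ for a cube. Put
\[
\Lambda=\sqrt{\frac2\pi}\,w\sum_{l=1}^L\frac{n_l}{q_l},\qquad k=\Lambda^{2/3},\qquad
\frac1D=\frac1{d_K}+\sum_{l=1}^L\frac1{n_l}.
\]
We think of $\Lambda$ as the nominal number of unstable neurons and of $D$ as an effective dimension. Note that
\begin{equation}\label{eq:wq}
w/q_1\le2\Lambda/n_1\le2\Lambda/D .
\end{equation}
Limits are taken along any sequence of architectures, variances, centers and bodies such that
\begin{equation}\label{eq:A}
k\to\infty,\qquad k+\log n=o(D).
\end{equation}

\begin{theorem}\label{thm:main}
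For Gaussian networks satisfying \eqref{eq:A}, the following hold.
\begin{enumerate}
\item[(a)] $\log N/\Lambda^{2/3}\to\kappa$ in probability.
\item[(b)] If $w=o(q_1)$, then $C/\Lambda\to1$ and $\log N/C^{2/3}\to\kappa$ in probability.
\item[(c)] If $k^2\log^2n=o(D)$, then $(\log N-\kappa k)/\sqrt k$ converges in distribution to a centered Gaussian with variance
\[
\Sigma^2=\int_0^\infty\log^2\big(1+e^{-\kappa u^2/3}\big)\,du\approx0.49 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mean}
Let $\kappa_0=\frac32(\pi/2)^{1/3}=1.743\ldots$. For Gaussian networks satisfying \eqref{eq:A},
\[
\log\E N\ge(\kappa_0-o(1))\,k .
\]
Equality holds if also $n=O(D)$ and $q_l=O(\sigma_l)$ for $2\le l\le L$. In that case $\log N/\log\E N\to\eta^{2/3}=0.8365\ldots$ in probability.
\end{theorem}

\begin{theorem}\label{thm:alg}
Let $K$ be a Euclidean ball. For every network with no zero entry in $z(x)$, Algorithm \ref{alg} returns a set $U$ and a number $\widehat N$ with $C\le|U|$ and $N\le\widehat N\le2^{|U|}$. For Gaussian networks satisfying \eqref{eq:A} and $\Lambda=o(D)$, both $|U|/C$ and $\log\widehat N/\log N$ tend to $1$ in probability.
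\end{theorem}

For example, take $n_0=\dots=n_L=d$, zero biases, $\|x\|=\sqrt d$ and a ball of radius $r$. Then $\Lambda\sim\sqrt{2/\pi}\,Ldr$ and $D\sim d/(L+1)$. Condition \eqref{eq:A} becomes
\[
\frac1{Ld}\ll r\ll\frac{\|x\|}{L^{5/2}},\qquad L\log d\ll d .
\]
Part (b) applies when $r\to0$. Part (a) continues to hold after almost every neuron has become unstable.

The proof has three steps. First, we write the network exactly as its linearization at $x$ plus corrections coming from the flipped neurons. If small sets of neurons are nearly orthogonal, this traps $N$ between two counts of knapsack solutions. Second, we verify near-orthogonality for Gaussian networks \emph{conditionally on} $z(x)$. A union bound is then needed only over the $e^{O(k)}$ affordable sets, which avoids a logarithmic loss in \eqref{eq:A}. Third, we count the knapsack solutions.

\section{Algorithm and conditions for counting local linear regions}

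In this section the network is arbitrary. Write $z=z(x)$, assume that no $z_i$ is zero, and call $t_i=|z_i|$ the \emph{margin} of neuron $i$. Let $P_l$ be the coordinate projection onto the neurons of layer $l$ that are active at $x$. Define $G\in\R^{n\times n_0}$ and $B\in\R^{n\times n}$ by their blocks
\[
G^l=W^lP_{l-1}W^{l-1}\cdots P_1W^1,\qquad
B^{l,j}=W^lP_{l-1}W^{l-1}\cdots P_{j+1}W^{j+1}\quad(j<l),
\]
with $B^{l,j}=0$ for $j\ge l$. For $\Delta=\Delta(h)=z(x+h)-z$ we have
\[
\phi(z_i+\Delta_i)-\phi(z_i)=\mathbf 1_{z_i>0}\,\Delta_i+e_i(\Delta),\qquad
e_i(\Delta)=\phi\big(-\operatorname{sgn}(z_i)\Delta_i-t_i\big).
\]
Induction on the layer gives
\begin{equation}\label{eq:exact}
\Delta=Gh+B\,e(\Delta).
\end{equation}
Since $B$ is strictly block triangular, this equation determines $\Delta$ uniquely. Put
\begin{gather*}
F(h)=\{i:z_i\,z_i(x+h)\le0\},\qquad F^\circ(h)=\{i:z_i\,z_i(x+h)<0\},\\
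\cF(\rho)=\{S\subset\{1,\dots,n\}:\|t_S\|\le\rho\}.
\end{gather*}
The vector $e(\Delta)$ is supported on $F^\circ(h)$ and satisfies $|e_i|\le|\Delta_i|$. For $i\in F(h)$ we have $t_i\le|\Delta_i|$. The patterns of $x+h$ and $x$ differ on a subset of $F(h)$.

\begin{algorithm}[ht]
\caption{Upper bound in the ball of radius $r$.}\label{alg}
\begin{algorithmic}
\State $U\gets\emptyset$
\Repeat
\State $R\gets r\|G_U\|\sum_{j=0}^{L-1}\|B_{UU}\|^j$ \quad($R=0$ if $U=\emptyset$)
\State add to $U$ every $i\notin U$ with $t_i\le r\|G_i\|+R\|B_{iU}\|$
\Until{no neuron was added}
\State \Return $U$ and $\widehat N=\inf_{\beta\ge0}\,e^{\beta R^2}\prod_{i\in U}(1+e^{-\beta t_i^2})$
\end{algorithmic}
\end{algorithm}

The algorithm makes at most $n+1$ rounds of matrix norm computations, followed by a convex minimization in one variable.

\begin{prop}\label{prop:valid}
The output satisfies $C\le|U|$ and $N\le\widehat N\le2^{|U|}$.
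\end{prop}

\begin{proof}
Let $\|h\|\le r$, and let $X$ solve \eqref{eq:exact} with $e_i$ replaced by zero for $i\notin U$. Then $X_U=G_Uh+B_{UU}\Theta X_U$ for a diagonal matrix $\Theta$ with $\|\Theta\|\le1$. As $(B_{UU}\Theta)^L=0$, we get $\|X_U\|\le R$. By the stopping rule, $|X_i|<t_i$ for $i\notin U$. So $X$ solves \eqref{eq:exact} itself, and $X=\Delta(h)$. It follows that $F(h)\subset U$ and $\|t_{F(h)}\|\le R$. Therefore $C\le|U|$ and $N\le\sum_{S\subset U}e^{\beta(R^2-\|t_S\|^2)}$ for all $\beta\ge0$. The choice $\beta=0$ gives $\widehat N\le 2^{|U|}$.
\end{proof}

We return to a general body $K$ and fix a number $w>0$. A set $T$ of neurons is \emph{$\delta$-round} if it satisfies two conditions:
\begin{itemize}
\item $(1-\delta)w\le H(G_T^\top a)\le(1+\delta)w$ for every unit vector $a\in\R^T$;
\item $\|B_{TT}\|\le\delta$.
\end{itemize}
The first says that $G_TK$ lies between the centered balls of radii $(1\pm\delta)w$. Subsets of $\delta$-round sets are $\delta$-round.

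\begin{prop}\label{prop:det}
Let $0<\delta\le1/6$. Suppose that $S\cup\{i\}$ is $\delta$-round for every $S\in\cF(2w)$ and every neuron $i$.
\begin{enumerate}
\item[(i)] For every $h\in K$ we have $F(h)\in\cF((1+3\delta)w)$.
\item[(ii)] For every $S\in\cF((1-3\delta)w)$ there is an interior point of $x+K$ that lies in the closures of $2^{|S|}$ open regions whose patterns agree outside $S$.
\end{enumerate}
Consequently,
\begin{gather*}
|\cF((1-3\delta)w)|\le N\le|\cF((1+3\delta)w)|,\\
\#\{i:t_i\le(1-3\delta)w\}\le C\le\#\{i:t_i\le(1+3\delta)w\}.
\end{gather*}
\end{prop}

A family of sets \emph{strongly shatters} $S$ if it has $2^{|S|}$ members that agree outside $S$.

\begin{lemma}[\cite{BR}]\label{lem:sauer}
A family $\mathcal A$ of subsets of a finite set strongly shatters at most $|\mathcal A|$ sets.
\end{lemma}

\begin{proof}
We use induction on the ground set. Fix an element $i$. Let $\mathcal A_0$ consist of the members without $i$, and let $\mathcal A_1$ consist of the other members with $i$ deleted. Suppose $\mathcal A$ strongly shatters $S$. If $i\notin S$, then $\mathcal A_0\cup\mathcal A_1$ strongly shatters $S$. If $i\in S$, then $\mathcal A_0\cap\mathcal A_1$ strongly shatters $S\setminus\{i\}$. The sizes of these two families add up to $|\mathcal A|$.
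\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Put $\rho=w(1+\delta)/(1-\delta)$, so that $\rho\le(1+3\delta)w$ and $\rho\le1.4w$. If $h\in K$ and $T\supset F^\circ(h)$ is $\delta$-round, then \eqref{eq:exact} gives $\|\Delta_T\|\le(1+\delta)w+\delta\|\Delta_T\|$. Hence
\begin{equation}\label{eq:boot}
\|\Delta_T(h)\|\le\rho .
\end{equation}

(i) Suppose $F^\circ(h)\in\cF(\rho)$, and add the other elements of $F(h)$ one at a time. At each step the new set $T$ is $\delta$-round by hypothesis. So $\|t_T\|\le\|\Delta_T\|\le\rho$, and the process can continue. This shows that
\[
\{h\in K:F^\circ(h)\in\cF(\rho)\}=\{h\in K:F(h)\in\cF(\rho)\}.
\]
For $h'$ near $h$ we have $F^\circ(h)\subset F^\circ(h')$ and $F(h')\subset F(h)$. Thus the left side is closed and the right side is open in $K$. The set contains $0$, so it is all of $K$. By \eqref{eq:boot} we also obtain $\|e(\Delta(h))\|\le\rho$ on $K$.

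(ii) For $h\in K$, the set $S\cup F(h)$ belongs to $\cF(2w)$, so it is $\delta$-round. Hence $\|B_S\,e(\Delta(h))\|\le1.4\delta w$. Let $K'=\frac{1-1.6\delta}{1-\delta}K$, which lies in the interior of $K$. Then $G_SK'$ contains the centered ball of radius $(1-1.6\delta)w$. Therefore the correspondence
\[
h\longmapsto\{h'\in K':G_Sh'=-z_S-B_S\,e(\Delta(h))\}
\]
on $K'$ has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $h$, and \eqref{eq:exact} shows that $z_S(x+h)=0$.

Let $F=F(h)\supset S$. This set is $\delta$-round, so $G_F$ has a right inverse $G_F^+$. Given $X\in\R^F$ close to $\Delta_F(h)$, put
\[
h'=h+G_F^+\big(X-B_{FF}\,e_F(X)-G_Fh\big).
\]
Then $h'$ is close to $h$, so the neurons outside $F$ keep their strict signs. Both $X$ and $\Delta_F(h')$ solve the triangular system $Y=G_Fh'+B_{FF}e_F(Y)$, so they are equal. We can therefore give arbitrary strict signs to all pre-activations that vanish at $x+h$, and keep all other signs. This proves (ii).

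The upper bounds on $N$ and $C$ follow from (i). By (ii), the patterns counted by $N$ strongly shatter every member of $\cF((1-3\delta)w)$. Lemma \ref{lem:sauer} gives the lower bound on $N$, and singletons give the lower bound on $C$.
\end{proof}

\section{Gaussian networks}

\subsection{Reduction to independent margins}

Put $\gamma_l=\sqrt{2/n_l}$, $x^0=x$ and $x^l=\phi(z^l)$. Given the earlier layers, the entries of $z^l$ are independent centered Gaussians with variance
\[
Q_l^2=\gamma_{l-1}^2\|x^{l-1}\|^2+\sigma_l^2 .
\]
So $z^l=Q_ly^l$, where $y=(y^1,\dots,y^L)$ is standard Gaussian in $\R^n$. (If $Q_l=0$, draw $y^l$ independently.) For a neuron $i$ in layer $l$, define
\[
u_i=\frac{\sqrt k\,q_l\,|y_i|}{w},\qquad\rho_i=\sqrt{\frac2\pi}\,\frac{w}{\sqrt k\,q_l}.
\]
The $u_i$ are independent, and $u_i$ has density $\rho_ie^{-\pi\rho_i^2u^2/4}$ on $[0,\infty)$. Moreover
\[
\sum_i\rho_i=k,\qquad\rho_*:=\max_i\rho_i\le k/n_1\le k/D .
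\]
For $\alpha,\beta>0$ let
\begin{gather*}
Z(\alpha)=\#\{S:\|u_S\|^2\le\alpha^2k\},\qquad C(\alpha)=\#\{i:u_i^2\le\alpha^2k\},\\
\Phi(\beta)=\sum_i\log(1+e^{-\beta u_i^2}).
\end{gather*}
As in Proposition \ref{prop:valid},
\begin{equation}\label{eq:chernoff}
\log Z(\alpha)\le\beta\alpha^2k+\Phi(\beta).
\end{equation}
We have $\sum_i\E e^{-\beta u_i^2}\le\frac12k\sqrt{\pi/\beta}$. Using independence, and $(1+s)^2\le1+3s$ on $[0,1]$, we get
\begin{equation}\label{eq:moments}
\E Z(\alpha)\le e^{(\beta\alpha^2+\frac12\sqrt{\pi/\beta})k},\qquad
\E Z(\alpha)^2\le e^{(2\alpha^2+3)k}.
\end{equation}

\begin{prop}\label{prop:compare}
There is an absolute constant $c_0>0$ with the following property. Let $0<\eps<1/2$ and $m=\eps^2D/\log(1/\eps)$. If $k\ge1$ and $k+\log n\le c_0m$, then with probability at least $1-e^{-c_0m}$,
\[
Z(1-\eps)\le N\le Z(1+\eps),\qquad C(1-\eps)\le C\le C(1+\eps).
\]
\end{prop}

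Set $\mu_l=\gamma_l\|\phi(y^l)\|$ and $\nu_l=\gamma_l^2\operatorname{tr}P_l$. Call $y$ \emph{$\delta$-regular} if it has no zero entry, if $\max_i|y_i|\le\delta\sqrt D/8$, and if every product of consecutive $\mu_l^2$ and every product of consecutive $\nu_l$ lies in $[e^{-\delta},e^{\delta}]$. Since $Q_1=q_1$ and $Q_{l+1}^2=\mu_l^2Q_l^2+\sigma_{l+1}^2$, regularity implies
\begin{equation}\label{eq:Qq}
e^{-\delta}\le Q_l^2/q_l^2\le e^{\delta}\qquad(1\le l\le L).
\end{equation}

\begin{lemma}\label{lem:round}
There are absolute constants $A_1,c_1,\delta_0>0$ such that the following holds whenever $0<\delta\le\delta_0$ and $\delta^2D\ge1$.
\begin{enumerate}
\item[(i)] The vector $y$ is $\delta$-regular except with probability $A_1n^2e^{-c_1\delta^2D}$.
\item[(ii)] Condition on a $\delta$-regular $y$, and let $T$ satisfy $\|y_T\|\le\delta\sqrt D/4$. Then $T$ is $A_1\delta$-round except with probability $A_1n(3/\delta)^{2|T|}e^{-c_1\delta^2D}$.
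\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $c>0$ and all implied constants are absolute.

(i) Let $J_l$ denote either $\mu_l^2-1$ or $\gamma_l^2\#\{i:y_i^l>0\}-1$. The $J_l$ are independent, and $J_l$ is an average of $n_l$ independent centered subexponential variables. By Bernstein's inequality, a sum of consecutive $J_l$ exceeds $\delta/2$ in absolute value with probability at most $2e^{-c\delta^2D}$. The same inequality shows that $\min(J_l^2,1)$ has subexponential norm $O(1/n_l)$. By the triangle inequality for that norm, $\sum_lJ_l^2\le\delta/2$ except with probability $2e^{-c\delta D}$. Now use $|\log(1+s)-s|\le s^2$ for $|s|\le1/2$, the Gaussian tail bound for the $y_i$, and a union bound. On the resulting event all $Q_l$ are positive, so the second choice of $J_l$ equals $\nu_l-1$.

(ii) \emph{Conditioning.} Put $p_l=\gamma_lx^l/Q_{l+1}$ for $0\le l<L$, so that $\|p_l\|\le1$. Given $y$, all rows of all weight matrices are independent and Gaussian. Row $i$ of $W^{l+1}$ has mean $\gamma_ly_i^{l+1}p_l$ and covariance $\gamma_l^2(I-p_lp_l^\top)$.

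Fix unit vectors $a,a'$ supported on $T$, with layer blocks $a_l,a_l'$. Define, going backward,
\[
v_L=a_L,\qquad\psi_l=(W^{l+1})^\top v_{l+1},\qquad v_l=a_l+P_l\psi_l,\qquad s_l=\ip{y^l}{v_l}.
\]
Then $G^\top a=\psi_0$ and $a^\top Ba'=\sum_{l=1}^{L-1}\ip{\psi_l}{a_l'}$. The vector $v_{l+1}$ depends only on $y$ and $W^{l+2},\dots,W^L$. So we may write
\begin{equation}\label{eq:psi}
\psi_l=\gamma_l\big(s_{l+1}p_l+\|v_{l+1}\|\,\xi_l\big),
\end{equation}
with independent $\xi_l\sim\mathcal N(0,I-p_lp_l^\top)$ revealed in the order $l=L-1,\dots,0$.

\emph{Two recursions.} Let $1\le l<L$. The vector $P_ly^l=\phi(y^l)$ is a positive multiple of $p_l$. Thus $\theta_l=\ip{p_l}{\xi_l}/\|p_l\|$ has law $\mathcal N(0,1-\|p_l\|^2)$, and
\begin{equation}\label{eq:s}
s_l=\ip{y^l}{a_l}+\mu_l\|p_l\|\,s_{l+1}+\mu_l\|v_{l+1}\|\,\theta_l .
\end{equation}
Put $f_l=a_l+\gamma_ls_{l+1}p_l$ and $f_L=a_L$. Then $v_l=f_l+\gamma_l\|v_{l+1}\|P_l\xi_l$, so
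\begin{equation}\label{eq:v}
\|v_l\|^2=\|f_l\|^2+\nu_l'\|v_{l+1}\|^2+M_l,
\end{equation}
where $\nu_l'=\gamma_l^2\,\E\|P_l\xi_l\|^2=\nu_l-\gamma_l^2\|p_l\|^2$ and
\[
M_l=2\gamma_l\|v_{l+1}\|\ip{f_l}{P_l\xi_l}+\gamma_l^2\|v_{l+1}\|^2\big(\|P_l\xi_l\|^2-\E\|P_l\xi_l\|^2\big).
\]
Since $\sum_{l\ge1}\gamma_l^2\le2/D\le2\delta^2$, the products $\Gamma_l=\nu_1'\cdots\nu_{l-1}'$ are all $1+O(\delta)$.

\emph{Martingale bounds.} Let $\chi_j$ be the indicator that $\|v_{j+1}\|\le2$ and $|s_{j+1}|\le\delta\sqrt D$. It is known before $\xi_j$ is revealed. With $\pi_{lj}=\prod_{i=l}^{j-1}\mu_i\|p_i\|\le2$, consider
\begin{gather*}
X_l=\sum_{j=l}^{L-1}\chi_j\pi_{lj}\mu_j\|v_{j+1}\|\theta_j,\qquad
Y_l=\sum_{j=l}^{L-1}\chi_j\Gamma_jM_j,\\
V=\sum_{j=1}^{L-1}\chi_j\gamma_j\|v_{j+1}\|\ip{\xi_j}{a_j'}.
\end{gather*}
The increments of $X_l$ and $V$ are conditionally centered Gaussian. For $V$ their variances add up to at most $8/D$. For $X_l$ they add up to at most
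\[
4e^\delta\sum_{j\ge l}\Big(\prod_{i=l}^{j-1}\|p_i\|^2\Big)(1-\|p_j\|^2)\le8,
\]
because the sum telescopes. If $\chi_j=1$, then $\|f_j\|\le2$. The conditional expectation of $e^{\lambda M_j}$ is then at most $e^{O(\lambda^2/n_j)}$ for $|\lambda|\le cn_j$. Hence $\E e^{\lambda Y_l}\le e^{O(\lambda^2/D)}$ for $|\lambda|\le cD$. By Chernoff's bound, outside an event of probability $O(ne^{-c\delta^2D})$,
\[
|X_l|\le\delta\sqrt D/2,\qquad|Y_l|\le\delta\quad(1\le l\le L),\qquad|V|\le\delta .
\]

Assume these inequalities. We show by downward induction that all $\chi_j$ equal $1$. Suppose $\chi_j=1$ for $l\le j<L$, which is vacuous for $l=L$. Solving \eqref{eq:s} gives
\[
|s_l|=\Big|\sum_{j\ge l}\pi_{lj}\ip{y^j}{a_j}+X_l\Big|\le2\|y_T\|+\delta\sqrt D/2\le\delta\sqrt D .
\]
Solving \eqref{eq:v} gives $\Gamma_l\|v_l\|^2=\sum_{j\ge l}\Gamma_j\|f_j\|^2+Y_l$. Since $\sum_{j\ge l}\|f_j-a_j\|^2\le2\delta^2$, it follows that $\|v_l\|^2=\sum_{j\ge l}\|a_j\|^2+O(\delta)\le4$. So $\chi_{l-1}=1$, and the induction is complete. In particular $\|v_1\|=1+O(\delta)$.

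\emph{The two conditions.} By \eqref{eq:psi} and Cauchy--Schwarz,
\[
|a^\top Ba'|\le\delta\sqrt D\,\Big(\sum_{l\ge1}\gamma_l^2\Big)^{1/2}+|V|\le3\delta .
\]
Let $\theta$ be an independent standard normal variable. Then $g=\xi_0+\theta p_0$ is standard Gaussian, and
\[
G^\top a=\gamma_0\|v_1\|\,g+\gamma_0(s_1-\|v_1\|\theta)\,p_0 .
\]
The norm $\gamma_0H$ has Gaussian mean $w$ and Lipschitz constant $w/\sqrt{d_K}\le w/\sqrt D$. Except with probability $4e^{-\delta^2D/2}$, we have $|\gamma_0H(g)-w|\le\delta w$ and $|\theta|\le\delta\sqrt D$. Then $H(G^\top a)=(1+O(\delta))w$.

Finally, take a union bound over $a,a'$ in a $\delta$-net of the unit sphere of $\R^T$ with at most $(3/\delta)^{|T|}$ points. The first estimate concerns a bilinear form and the second a seminorm. Both therefore extend from the net to the sphere with a further error $O(\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
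Let $\delta$ be a sufficiently small absolute multiple of $\eps$. Put
\[
M=\frac{\min(c_1,1)}{50}\cdot\frac{\delta^2D}{\log(1/\delta)} .
\]
This is comparable to $m$. By the choice of $c_0$, we may assume that $k+\log n$ is at most any prescribed absolute multiple of $M$. By \eqref{eq:moments} with $\beta=1$, we have $Z(3)\le e^M$ except with probability $e^{10k-M}$.

Condition on a $\delta$-regular $y$ with $Z(3)\le e^M$. This fixes the family $\cF(2w)$, which has at most $e^M$ members by \eqref{eq:Qq}. The family is closed under taking subsets, so each member $S$ has $|S|\le2M$. By \eqref{eq:wq} and \eqref{eq:Qq},
\[
\|y_S\|\le4w/q_1\le8k^{3/2}/D\le8\sqrt k\le\delta\sqrt D/8 .
\]
Hence Lemma \ref{lem:round}(ii) applies to every $T=S\cup\{i\}$, and $|T|\le3M$. The probability that one of these sets is not $A_1\delta$-round is at most
\[
ne^M\cdot A_1n\,(3/\delta)^{6M}e^{-c_1\delta^2D}\le A_1n^2e^{-c_1\delta^2D/2}.
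\]
If all of them are, Proposition \ref{prop:det} and \eqref{eq:Qq} give the stated inequalities. The three failure probabilities add up to at most $e^{-c_0m}$ when $c_0$ is small.
\end{proof}

\subsection{Counting the affordable sets}

We now assume \eqref{eq:A}, so $\rho_*\to0$. Let $f$ be a fixed function on $[0,\infty)$ with $|f(u)|=O(e^{-cu^2})$ for some $c>0$. The formula for the densities gives
\begin{equation}\label{eq:lln}
\E\sum_if(u_i)=k\int_0^\infty\! f+O(k\rho_*^2),\qquad
\operatorname{Var}\sum_if(u_i)=k\int_0^\infty\! f^2+O(k\rho_*).
\end{equation}
Put $I=\sqrt\pi\,\eta/2$ and $\beta_\alpha=(I/(2\alpha^2))^{2/3}$, so that $\kappa=3\beta_1$. Expanding the logarithm and then differentiating in $\beta$ gives
\[
\int_0^\infty\log(1+e^{-\beta u^2})\,du=I\beta^{-1/2},\qquad
\int_0^\infty\frac{u^2\,du}{1+e^{\beta u^2}}=\tfrac12I\beta^{-3/2}.
\]

\begin{lemma}\label{lem:knap}
For fixed $\alpha>0$, we have $\log Z(\alpha)/k\to\kappa\alpha^{2/3}$ in probability and $\log\E Z(\alpha)/k\to\kappa_0\alpha^{2/3}$. If $k^2=o(D)$ and $\alpha=1+o(k^{-1/2})$, then
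\[
\log Z(\alpha)=\beta_1k+\Phi(\beta_1)+o_P(\sqrt k).
\]
\end{lemma}

\begin{proof}
The upper bounds follow from \eqref{eq:chernoff} and \eqref{eq:lln} with $\beta=\beta_\alpha$, from \eqref{eq:moments} with the optimal $\beta$, and from \eqref{eq:chernoff} with $\beta=\beta_1$, respectively.

For the lower bounds, condition on $u$. Form a random set $S$ by including each $i$ independently with probability $1/(1+e^{\beta u_i^2})$. A given set then has probability $\exp(-\beta\|u_S\|^2-\Phi(\beta))$. So for every $s<\alpha^2k$,
\begin{equation}\label{eq:tilt}
\log Z(\alpha)\ge\beta s+\Phi(\beta)+\log\mathbb P\big(s\le\|u_S\|^2\le\alpha^2k\mid u\big).
\end{equation}
By \eqref{eq:lln}, the conditional mean of $\|u_S\|^2$ is $\frac12I\beta^{-3/2}k+O(k\rho_*^2)+O_P(\sqrt k)$. Its conditional variance is $(v+o_P(1))k$ for a constant $v>0$. The third absolute central moments of its summands add up to $O_P(k)$.

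Fix $\alpha$ and $\beta>\beta_\alpha$, so that $\frac12I\beta^{-3/2}<\alpha^2$. Take $s/k$ to be a constant slightly below $\frac12I\beta^{-3/2}$. By Chebyshev's inequality the probability in \eqref{eq:tilt} tends to $1$. Hence $\log Z(\alpha)\ge(\frac32I\beta^{-1/2}-o_P(1))k$. Letting $\beta\downarrow\beta_\alpha$ proves the first claim.

For the last claim take $\beta=\beta_1$ and $s=\alpha^2k-b\sqrt k$, with $b>0$ fixed. The conditional mean is now $k+O_P(\sqrt k)$. By the Berry--Esseen theorem, the last term of \eqref{eq:tilt} is $O_P(1)$. Since $b$ is arbitrary, the claim follows.

For the expectation, we count only sets of size $j=\lfloor(\pi\alpha^2/2)^{1/3}k\rfloor$. Let $\omega_j$ be the volume of the unit ball in $\R^j$. We have $\sum_{|S|=j}\prod_{i\in S}\rho_i\ge(k-j\rho_*)^j/j!$. Integrating the densities over the positive part of a ball gives
\[
\E Z(\alpha)\ge\frac{(k-j\rho_*)^j}{j!}\cdot\frac{\omega_j(\alpha^2k)^{j/2}}{2^j}\cdot e^{-\pi\rho_*^2\alpha^2k/4}.
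\]
By Stirling's formula the right side is $e^{3j/2+o(k)}=e^{(\kappa_0\alpha^{2/3}+o(1))k}$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For fixed $\eps$, Proposition \ref{prop:compare} eventually applies, and $m/k\to\infty$. Part (a) follows from Lemma \ref{lem:knap} by letting $\eps\to0$.

For (b), the variable $C(\alpha)$ is a sum of independent indicators of the events $|y_i|\le\alpha w/q_l$. When $w=o(q_1)$ its mean is $(\alpha+o(1))\Lambda$. So $C(\alpha)/\Lambda\to\alpha$ in probability, and Proposition \ref{prop:compare} gives $C/\Lambda\to1$.

For (c), let $\omega=D/(k^2\log^2n)\to\infty$ and $\eps=k^{-1/2}\min(\omega,k)^{-1/4}$. Eventually $\log(1/\eps)\le\log k\le\log n$, so $m\ge\omega^{1/2}k\log n$. Proposition \ref{prop:compare} and Lemma \ref{lem:knap} give
\[
\log N=\beta_1k+\Phi(\beta_1)+o_P(\sqrt k).
\]
The summands of $\Phi(\beta_1)$ are independent and bounded. By \eqref{eq:lln}, the sum has mean $2\beta_1k+o(1)$ and variance $(\Sigma^2+o(1))k$. The central limit theorem completes the proof.
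\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Fix $\eps$, and let $\mathcal B$ be the exceptional event of Proposition \ref{prop:compare}. By \eqref{eq:moments} and Cauchy--Schwarz, for every fixed $\alpha$,
\begin{equation}\label{eq:bad}
\E[Z(\alpha)\mathbf 1_{\mathcal B}]\le e^{O(k)-c_0m/2}\to0 .
\end{equation}
Thus $\E N\ge\E Z(1-\eps)-o(1)$, and Lemma \ref{lem:knap} gives the lower bound.

Now suppose $n=O(D)$. Then $L^2\le n/D=O(1)$, all hidden widths are comparable to $n$, and $n=O(d_K)$. We use the Chevet--Gordon inequality with Gaussian concentration (\cite{V}). For a standard Gaussian matrix $A$ with $j$ rows and a compact set $E$, it states that
\[
\max_{h\in E}\|Ah\|\le\E\max_{h\in E}\ip gh+(\sqrt j+s)\max_{h\in E}\|h\|
\]
except with probability $e^{-s^2/2}$. Take $s=2\sqrt n$. Except with probability $Le^{-2n}$, we get $\max_{h\in K}\|W^1h\|=O(w)$ and $\|W^l\|=O(1)$ for $l\ge2$. On this event $\|\Delta(h)\|=O(w)$ throughout $K$, and hence $\|t_{F(h)}\|=O(w)$.

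By hypothesis $q_l=O(Q_l)$, since $Q_1=q_1$ and $Q_l\ge\sigma_l$. So on the same event $N\le Z(\alpha_0)$ for a constant $\alpha_0$. As $N\le2^n$ always,
\[
\E N\le\E Z(1+\eps)+\E[Z(\alpha_0)\mathbf 1_{\mathcal B}]+L2^ne^{-2n}.
\]
Now \eqref{eq:bad} and Lemma \ref{lem:knap} give the upper bound. Finally, $\kappa/\kappa_0=\eta^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The first assertion is Proposition \ref{prop:valid}. For the second, note that $w=o(q_1)$ by \eqref{eq:wq}. Fix a small $\delta$, and put $\delta'=A_1\delta\le1/6$ and $U^*=\{i:t_i\le2w\}$. With probability tending to $1$, the vector $y$ is $\delta$-regular and
\[
|U^*|\le C(3)\le4\Lambda=o(D),\qquad\|y_{U^*}\|\le4\sqrt{|U^*|}\,w/q_1=o(\sqrt D).
\]
By Lemma \ref{lem:round}(ii), all $n$ sets $U^*\cup\{i\}$ are then $\delta'$-round with probability tending to $1$.

As long as $U\subset U^*$, we have $R\le w(1+\delta')/(1-\delta')\le1.4w$. Any neuron added in that round satisfies
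\[
t_i\le(1+\delta')w+\delta'R\le(1+3\delta')w\le2w .
\]
So $U$ stays inside $U^*$. At termination $|U|\le C(1+O(\delta))$ and $R\le(1+O(\delta))w$. The choice $\beta=e^\delta\beta_1k/w^2$ and \eqref{eq:Qq} give
\[
\log\widehat N\le(1+O(\delta))\beta_1k+\Phi(\beta_1)=(\kappa+O(\delta)+o_P(1))\,k .
\]
Let $\delta\to0$, and use Theorem \ref{thm:main} together with $|U|\ge C$ and $\widehat N\ge N$.
\end{proof}

\begin{rem}[Affine pieces]\label{rem:linear}
Add an independent Gaussian linear output layer. In the proof of Proposition \ref{prop:compare}, each $F(h)$ has at most $2M<n_l/4\le\operatorname{tr}P_l$ elements. So with probability tending to $1$, every pattern in $x+K$ contains a neuron from every layer. Two different such patterns have different sets of active paths. The corresponding output gradients are then different polynomials in the weights, so they differ almost surely. On this event, $N$ is exactly the number of affine pieces of the output on $x+K$.
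\end{rem}

\begin{rem}[The dimension condition is needed]\label{rem:sharp}
Take $L=1$, $x=0$, $\sigma_1>0$ and a ball $K$, and suppose $k/n_0\to\infty$. The hyperplanes are almost surely in general position. So $N$ is the number of sets of at most $n_0$ hyperplanes, including the empty set, whose intersection meets the open ball (see, e.g., \cite{Qi}). For a set $S$ of size $j$, this happens with probability at most
\[
(2\pi q_1^2)^{-j/2}\,\E\operatorname{vol}(W^1_SK)\le(2\pi q_1^2)^{-j/2}\omega_jw^j,
\]
by Hadamard's inequality. Hence
\[
\E N\le\sum_{j\le n_0}\frac{(\Lambda/2)^j\omega_j}{j!}\le1+\sum_{1\le j\le n_0}O(k/j)^{3j/2}=e^{o(k)} .
\]
For one wide layer the law thus holds when $\Lambda\ll n_0^{3/2}$, subject to \eqref{eq:A}, and fails when $\Lambda\gg n_0^{3/2}$.
\end{rem}

\begin{rem}[Crowded points]\label{rem:crowd}
Apply \eqref{eq:lln} to $\mathbf 1_{[0,s]}$ and $u^2\mathbf 1_{[0,s]}$. The largest set counted by $Z(\alpha)$ consists of the smallest $u_i$, so it has $((3\alpha^2)^{1/3}+o_P(1))k$ elements. By Proposition \ref{prop:det}, the largest number of neurons flipped by one perturbation in $K$ is $(3^{1/3}+o_P(1))k$. Moreover, $x+K$ contains a point at which $2^{(3^{1/3}+o_P(1))k}$ regions meet.
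\end{rem}

\section{Conclusion and Future Works}

In a wide Gaussian network with many inputs, the number of unstable neurons determines the logarithm of the local number of linear regions to first order. The relation is $\log N\sim\kappa C^{2/3}$, far below the bound $C\log2$. Zhu, Lin and Tang suggested searching for balls with many regions in order to locate adversarial examples or backdoors. Remark \ref{rem:crowd} gives a baseline for such a search, since points where very many regions meet already occur near any fixed input of an untrained network.

Propositions \ref{prop:valid} and \ref{prop:det} apply to trained networks, but our asymptotic results concern initialization, and we report no experiments. It remains to learn whether trained networks satisfy the roundness conditions. Two other cases are left open: the critical regime in which $k$ is comparable to $D$, and bodies of small Dvoretzky dimension such as $\ell_1$ balls.

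\end{document}
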